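# Safe Convex Bandits with Unobserved Gradient Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with an unknown smooth concave reward $f$ in which, with high probability, every action must satisfy $\nabla f(x)^\top Bx\le c$, although only rewards are observed. For linear $f$ this is the safe linear bandit, whose regret is $\widetilde O(\sqrt T)$ at a positive safety gap and $\widetilde\Theta(T^{2/3})$ in the worst zero-gap case. For $B=-I$ and $c=0$ it is the problem of finding a peak without ever overshooting it. We ask when safe learning is possible and what it costs.

First, sublinear regret is possible for every $c>0$ if and only if the flow $\dot x=Bx$ preserves the decision set, and then $\widetilde O(\mathrm{poly}(d)\sqrt T)$ is attainable. Second, if the flow also converges to the origin and a small ball of actions is exempt from the constraint, the minimax regret at $c=0$ is $\widetilde\Theta(T^{4/5})$ in every dimension. For $B=-I$, the same algorithm adapts optimally in $T$ to the unknown flatness of the peak. Third, for arbitrary $B$ and positive normalized curvature below $c$, the worst-case regret over rewards of smoothness order $k\ge2$ is $\widetilde\Theta(T^{(2k+d-2)/(3k+d-3)})$. Arbitrarily small curvature therefore causes a curse of dimensionality, and the exponent $2/3$ returns only as $k\to\infty$.

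## 1 Introduction

In the *stochastic convex bandit* [1], a learner picks actions $x_t$ from a convex set $\mathcal D\subset\mathbb R^d$ and sees noisy values of an unknown concave reward $f$. Without constraints, regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ is attainable, as it is for linear rewards.

Often the function that determines the reward also determines which actions are dangerous. Amani et al. [2] modeled this for $f(x)=\theta^\top x$ by requiring $\theta^\top Bx_t\le c$ in every round, with $B$ and $c$ known and no feedback on the constraint. Liu et al. [11] settled the dependence on $T$ in terms of the *safety gap* $\Delta$, the slack of the best safe action. The regret is $\widetilde O(\sqrt T)$ for any fixed unknown $\Delta>0$, and order $T^{2/3}$ can be necessary at $\Delta=0$. They name link functions and mild misspecification as open directions.

We remove linearity by replacing $\theta$ with the gradient of the reward:
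$$\nabla f(x_t)^\top Bx_t\le c .\tag{1}$$
With $B=I$, this caps the cost of an action when each input is priced at its marginal value. With $B=-I$ and $c=0$, it forbids any action that could be improved by scaling it down, such as a dose beyond peak efficacy or a load beyond peak throughput. In this *no-overshoot* problem, every interior optimum has zero gap.

Two questions follow. For which constraints is safe learning possible? And what replaces the rates $\sqrt T$ and $T^{2/3}$? Table 1 gives our answers. We call $B$ *inward* if the flow $\dot x=Bx$ preserves $\mathcal D$, and *contracting* if the flow also converges to the origin.

**Table 1:** Regret in $T$, with other problem constants fixed. $L$ bounds the curvature of $f$, and actions of norm at most $r$ are exempt from (1). All rows but the first have $L>0$.

| Result | Setting | Regret |
|---|---|---|
| [2, 11] | $L=0$, $c>0$; worst $\mathcal D,B$ | $\widetilde\Theta(T^{2/3})$ |
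| Theorem 5.4 | any inward $B$, $c>0$ | $\widetilde O(\sqrt T)$ |
| Theorem 4.1 | any other $B$, small $c$ | $\Theta(T)$ |
| Theorems 4.2, 5.3 | any contracting $B$, $c=0$, $r>0$ | $\widetilde\Theta(T^{4/5})$ |
| Theorems 4.2, 5.3 | $B=-I$, $c=0$, $r>0$; peak of order $p$ with small growth constant | $\widetilde\Theta(T^{\frac{4p-6}{5p-6}})$ |
| Theorems 4.3, 5.5 | $L<c$, $r=0$, smoothness $k$; worst $\mathcal D,B$ | $\widetilde\Theta(T^{\frac{2k+d-2}{3k+d-3}})$ |

The source of these rates is that information about a nonlinear reward is local. A linear learner can certify a distant action from samples near the origin. A nonlinear learner has to travel there and certify each step on the way.

If $B$ is not inward, the best safe action may be cut off from the origin. If $B$ is inward, a regularization path gives a safe route to the optimum, and the cost of following it produces $T^{4/5}$. If the constraint binds, the learner may have to inspect the safety boundary patch by patch, which brings $d$ into the exponent.

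Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the lower and upper bounds, Section 6 sketches the $T^{4/5}$ lower bound, and Section 7 concludes. Full proofs are in the appendices.

## 2 Related work

The closest papers are Amani et al. [2] and Liu et al. [11]. From the latter we borrow the device of stopping the history at the first action that is unsafe under an alternative. Saligrama [15] develops this device for general control problems. He and Sridharan and Yoo [18] show that regret is linear when safe actions cannot distinguish two incompatible models. Theorem 4.1 applies that principle, and our contribution there is the exact condition on $(\mathcal D,B)$. A $T^{2/3}$ barrier also appears for envy-free allocation [16].

Many other safe-learning results assume that the constraint value is observed. This includes linear bandits with side information [7, 13], Gaussian process methods [12, 19] and barrier methods [20]. Those guarantees do not apply to (1), which must be inferred from differences of rewards at safe points.

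A neighboring line of work requires one-dimensional actions to be monotone in time. Chen [4] and Jia et al. [8] obtain the rate $T^{3/4}$ for Lipschitz unimodal rewards. There an overshoot is allowed but cannot be undone. Salem et al. [14] obtain $\widetilde O(\sqrt T)$ for smooth strongly convex losses by estimating slopes behind the current action, which anticipates the case $d=1$, $p=2$ of Theorem 5.3.

Our algorithms use the gradient estimator of Flaxman et al. [5] and the classical idea of following a regularization path. Lemma 5.2 adapts the suffix-averaging argument of Shamir and Zhang [17]. Theorem 5.4 uses repeated optimization over small neighborhoods, as in [3].

## 3 Problem Formulation

**Notation.** Norms are Euclidean or spectral, and $\mathbb B$ is the closed unit ball. We write $\Pi_{\mathcal D}$ for projection onto $\mathcal D$, $N_{\mathcal D}(x)$ for the outer normal cone, and $z_+=\max\{z,0\}$. The notation $\widetilde O$ hides polylogarithmic factors in $T$, $d$ and $1/\delta$.

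In round $t\le T$ the learner plays $x_t\in\mathcal D$ and observes $y_t=f(x_t)+\eta_t$.

**Assumption 3.1 (Noise).** Given the past and the learner's current random choices, $\eta_t$ is centered and 1-sub-Gaussian.

**Assumption 3.2 (Geometry).** The set $\mathcal D$ is compact and convex, with $r_0\mathbb B\subseteq\mathcal D\subseteq\mathbb B$ for a known $r_0>0$. The matrix $B$ is known and $\|B\|\le1$.

**Assumption 3.3 (Reward).** For a known $L\in[0,1]$, the reward lies in the class $\mathcal F_L$. This class consists of the differentiable functions that, on $\mathcal D$, are concave, satisfy $|f|\le1$ and $\|\nabla f\|\le1$, and have an $L$-Lipschitz gradient.

Let $s_f(x)=\nabla f(x)^\top Bx$. Given known $c\in[0,1)$ and $r\in[0,r_0)$, an action is *safe* if $s_f(x)\le c$ or $\|x\|\le r$. The exempt ball gives the learner a place to start when $c=0$. Taking $L=r=0$ recovers the model of [2, 11] up to normalization.

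Let $V_f$ be the largest reward of a safe action, and let $R_T=\sum_{t\le T}(V_f-f(x_t))$. Fix $\delta\in(0,1/4]$. A policy *attains* $R$ on a class $\mathcal F$ if, for each $f\in\mathcal F$, with probability at least $1-\delta$ all its actions are safe and $R_T\le R$. The minimax regret $\mathcal R_T(\mathcal F)$ is the infimum of the attainable $R$.

We use two subclasses of $\mathcal F_L$.

- For an integer $k\ge2$, $\mathcal F_L^k$ contains the $f$ whose partial derivatives of order $k-1$ are 1-Lipschitz. Thus $\mathcal F_L^2=\mathcal F_L$.
- For $p\ge2$ and $\alpha>0$, $\mathcal G_L(p,\alpha)$ contains the $f$ with a *peak of order* $p$. This is a point $x^*\in\mathcal D$ with $\nabla f(x^*)=0$ and $f(x^*)-f(x)\ge\alpha\|x-x^*\|^p$ on $\mathcal D$.

Formally, $B$ is **inward** if $e^{tB}\mathcal D\subseteq\mathcal D$ for all $t\ge0$. It is **contracting** if it is inward and all its eigenvalues have negative real part. The matrix $-I$ is contracting for every $\mathcal D$.

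**Lemma 3.4.** *Let $f\in\mathcal F_L$ and $x\in\mathcal D$.*

1. *The function $s_f$ is 2-Lipschitz.*
2. *If $B$ is inward, then $\nu^\top Bx\le0$ for all $\nu\in N_{\mathcal D}(x)$, and $s_f(x)\le2\sqrt{\max_{\mathcal D}f-f(x)}$. In particular $V_f=\max_{\mathcal D}f$.*
3. *If $s_f(x)\le c$, then $s_f(\lambda x)\le c-(1-\lambda)(c-L)$ for all $\lambda\in[0,1]$.*

*Proof.* Part 1 follows from the assumed bounds. For part 2, differentiate $\nu^\top(e^{tB}x-x)\le0$ at $t=0$. The curve $e^{tB}x$ stays in $\mathcal D$ and has speed at most 1, so $\frac{d}{dt}f(e^{tB}x)=s_f(e^{tB}x)\ge s_f(x)-2t$. If $s_f(x)>0$, integrating up to $t=s_f(x)/2$ gives a gain of at least $s_f(x)^2/4$. For part 3, $s_f(\lambda x)\le\lambda\big(s_f(x)+(1-\lambda)L\big)\le\lambda c+(1-\lambda)L$. ∎

## 4 Lower Bounds

Throughout this section $L>0$ and the noise is standard Gaussian.

**Theorem 4.1 (Linear regret).**

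*(a) If $B$ is not inward, there is $c_0=c_0(\mathcal D,B,r)>0$ such that $\mathcal R_T(\mathcal F_L)=\Omega(T)$ whenever $c<c_0L$.*

*(b) If $\mathcal D=\mathbb B$, $B=I$ and $r=0$, the same holds whenever $0<c<L$.*

**Theorem 4.2 (The cost of not overshooting).**

*(a) If $B$ is contracting, there is $c_1>0$ such that, for all sufficiently small $c\ge0$ and all large $T$,*
$$\mathcal R_T(\mathcal F_L)\ge c_1\min\{T^{4/5},c^{-4}\}.$$

*(b) Let $B=-I$, $c=0$ and $p\ge2$. If $\alpha$ is small enough in terms of $p$ and $L$, then $\mathcal R_T(\mathcal G_L(p,\alpha))=\Omega(T^{(4p-6)/(5p-6)})$.*

**Theorem 4.3 (A binding constraint).** *Let $\mathcal D=\mathbb B$, $B=I$, $r=0$ and $0<c<1$. For every $d\ge1$ and $k\ge2$,*
$$\mathcal R_T(\mathcal F_L^k)=\Omega\big(T^{(2k+d-2)/(3k+d-3)}\big).$$

*Remark 4.4 (Small curvature).* Theorem 4.3 holds for every $L>0$, and for $k=2$ its exponent is $(d+2)/(d+3)$. For a linear reward $\theta^\top x$ the same constraint is observed directly, so $\widetilde O(\sqrt T)$ is attainable [7, 13]. The exponent is therefore discontinuous at linear rewards.

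*Remark 4.5 (The safety gap).* The gap no longer determines the rate. For $c>0$, the hard instance of Theorem 4.1(a) has gap $\Delta=c$ and linear regret. Conversely, Theorem 5.3 gives $\widetilde O(d\sqrt T)$ at quadratic peaks, which have zero gap when $c=0$.

## 5 Algorithms and Upper Bounds

All algorithms halt after round $T$.

**Estimating gradients.** For $x\in\mathcal D$ and $h,e\in(0,1]$, the routine PROBE$(x,h,e)$ draws
$$n=\big\lceil Cd^2\log(8dT/\delta)/(r_0he)^2\big\rceil$$
independent uniform unit vectors $u_i$, where $C$ is a large universal constant. It plays the actions $(1-h)x+hr_0u_i$, which lie in $\mathcal D$ and within $2h$ of $x$. It returns $\hat g=\frac{d}{nhr_0}\sum_iy_iu_i$ and $\hat f=\frac1n\sum_iy_i$.

**Lemma 5.1.** *With probability at least $1-\delta/2$, every completed call satisfies $\|\hat g-\nabla f(x)\|\le2h+e$ and $|\hat f-f(x)|\le3h$.*

**A safe route.** If $B$ is inward, then $e^{tB}$ is bounded for $t\geq 0$. By Lyapunov's theorem there are a symmetric $P\succeq I$ and $\gamma\in[0,1]$ with
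$$x^\top PBx\le-\gamma\|x\|^2\quad\text{for all }x,$$
and $\gamma>0$ is possible when $B$ is contracting. For $B=-I$ take $P=I$ and $\gamma=1$.

The maximizer of $f(x)-\frac\mu2x^\top Px$ over $\mathcal D$ satisfies $\nabla f(x)=\mu Px+\nu$ with $\nu\in N_{\mathcal D}(x)$. Hence $s_f(x)\le-\gamma\mu\|x\|^2$, whatever $f$ is. Algorithm 1 follows these maximizers as $\mu$ decreases.

**Staying on the route.** Safety requires every iterate to be nearly stationary. An epoch can last about $1/\mu$ steps, so estimation errors must not add up along it. The next lemma shows that they accumulate only logarithmically.

**Lemma 5.2.** *Let $\Phi$ be convex, let $\beta>0$, and let $\xi_i\in\partial\Phi(x_i)$ for $0\le i\le K$. Suppose that $w_i=(x_{i-1}-x_i)/\beta$ satisfies $\|w_i-\xi_i\|\le\bar e$ for $1\le i\le K$. Then*
$$\max_{1\le i\le K}\|w_i\|\le\|\xi_0\|+4\bar e\,(1+\ln K).$$

**Algorithm 1: SAFE-PATH**

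> **Input:** $T$, $\delta$, $P$, and $\kappa\in(0,1]$.
>
> **Initialization:** $x=0$, $\epsilon=1$, $H=1+\ln T$, $\beta=\kappa/(128\|P\|H)$.
>
> In each epoch:
> 1. Set $\mu=\epsilon/\kappa$ and $h=\kappa\epsilon/(100H)$.
> 2. Obtain $\hat g$ from PROBE$(x,h,h)$.
> 3. Set $x^+=\Pi_{\mathcal D}\big(x+\beta(\hat g-\mu Px)\big)$ and $w=(x-x^+)/\beta$. Then replace $x$ by $x^+$.
> 4. If $\|w\|>\epsilon/4$, return to step 2.
> 5. Multiply $\epsilon$ by $1-\kappa/(4\|P\|)$.

**Theorem 5.3 (Upper bound of SAFE-PATH).** *Let $B$ be contracting, $r>0$ and $c\ge0$, and take $\kappa=\gamma r^2/12$. For each $f\in\mathcal F_L$, with probability at least $1-\delta$, all actions of Algorithm 1 are safe and*
$$R_T=\widetilde O\big(d^{2/5}T^{4/5}\big).$$
*If $f\in\mathcal G_L(p,\alpha)$, then on the same event*
$$R_T=\widetilde O\big(d^{\frac{2p}{5p-6}}\,T^{\frac{4p-6}{5p-6}}\big).$$
*The constants depend only on $r_0,r,\gamma,\|P\|$, and in the second bound on $p$ and $\alpha$.*

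The algorithm does not know $p$ or $\alpha$, and its only optimization step is a projection onto $\mathcal D$.

**Positive thresholds.** When $c>0$, every nearly optimal action has a safe neighborhood of fixed size. An unconstrained algorithm can be run inside such neighborhoods.

**Theorem 5.4.** *Let $B$ be inward and $c>0$. Then*
$$\mathcal R_T(\mathcal F_L)=\widetilde O\Big(\mathrm{poly}(d)\,c^{-3/2}\sqrt T+d^2\,\mathrm{poly}\big(\|P\|/(cr_0)\big)\Big).$$

Together with Theorem 4.1(a), this answers the first question. For $L>0$, the minimax regret is sublinear for every $c>0$ if and only if $B$ is inward.

**Arbitrary constraints.** When $L<c$ and $r=0$, Lemma 3.4(3) shows that the safe set is star-shaped, so it can be explored along rays.

**Theorem 5.5.** *Let $L<c$, $r=0$ and $k\ge2$. For every $\mathcal D$ and $B$,*
$$\mathcal R_T(\mathcal F_L^k)=\widetilde O\big(T^{(2k+d-2)/(3k+d-3)}\big),$$
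*with constants depending on $d,k,r_0$ and $c-L$.*

Theorem 4.3 shows that this exponent cannot be improved. Theorem 4.1(b) shows that the conclusion can fail for every $L>c$.

## 6 Proof Sketch of Theorem 4.2

Take $d=1$, $B=-I$ and $c=0$, and consider a long ramp of slope $g$. At any point, an alternative reward can start to bend downward and reach its peak within distance $h\asymp g$. A safe learner must rule out this alternative before passing that peak.

Until then, the two rewards differ by $O(h^2)$, and only on one interval of length $h$. The learner must therefore spend $\Omega(h^{-4})$ rounds in that interval. There are $\Omega(1/h)$ disjoint intervals, so crossing the ramp takes $\Omega(g^{-5})$ rounds. Each of these rounds costs $\Omega(g)$, and $g=T^{-1/5}$ gives $T^{4/5}$.

Near a peak of order $p$, the same argument applies to a stretch of length $\ell$ and slope of order $\ell^{p-1}$.

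## 7 Discussion and Conclusion

For smooth concave rewards, invariance of $\mathcal D$ under $\dot x=Bx$ decides whether safe learning is possible at every positive threshold. Avoiding overshoot costs $T^{4/5}$ in every dimension, while a binding constraint can make the exponent grow with $d$.

The matching bounds concern the dependence on $T$, up to logarithms. We do not determine the optimal dependence on $d$ or $c$, the boundary case $L=c$, or the no-overshoot rate under higher smoothness. Theorem 4.3 uses one pair $(\mathcal D,B)$, and other pairs may be easier. The algorithms need known bounds on the gradient and curvature, and we have not tested them numerically.

## References

[1] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 2013.

[2] S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.

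[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[4] N. Chen. Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790, 2021.

[5] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[6] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.

[7] S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024.

[8] S. Jia, A. Li, R. Ravi. Markdown pricing under unknown demand. Preprint, 2021.

[9] C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

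[11] M. Liu, Z. Li, Z. Zhang, X. Dai, J. C. S. Lui. Safe linear bandits with unknown safety gaps. *NeurIPS*, 2026.

[12] A. Losalka, J. Scarlett. No-regret algorithms for safe Bayesian optimization with monotonicity constraints. arXiv:2406.03264, 2024.

[13] A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. *IEEE Transactions on Signal Processing*, 2021.

[14] J. Salem, S. Gupta, V. Kamble. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

[15] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[16] B. Schiffer, S. Zhang. Improved regret bounds for online fair division with bandit learning. arXiv:2501.07022, 2025.

[17] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

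[18] K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. arXiv:2403.04033, 2024.

[19] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

[20] I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.

## A Proofs of the Lower Bounds

Fix a policy that attains $R$ on the class in question. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under the reward $f_j$.

### A.1 Two lemmas

**Lemma A.1 (Stopped change of measure, as in [11, 15]).** *Let $n\le T$, and let $\tau$ be a random time such that $\{\tau=t\}$ is determined by $x_1,\dots,x_t$. Suppose that one of $\mathbb P_0(\tau\le n)$ and $\mathbb P_j(\tau\le n)$ is at least $3/4$ and the other is at most $1/4$. Then*
$$\mathbb E_0\sum_{t<\min\{\tau,n\}}\big(f_j(x_t)-f_0(x_t)\big)^2\ge1 .$$

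*Proof.* Record the actions up to round $\min\{\tau,n\}$ and the rewards strictly before it. By the chain rule [10, Chapter 15], the KL divergence between the two laws of this record is half the displayed expectation. The record determines $\{\tau\le n\}$. By data processing, the divergence is at least that between Bernoulli$(3/4)$ and Bernoulli$(1/4)$, which is $\frac12\ln3>\frac12$. ∎

**Lemma A.2 (An outward cap).** *If a matrix $B'$ is not inward, there are a unit vector $\theta$ and numbers $\gamma_0>0$ and $r<z_0<b=\max_{x\in\mathcal D}\theta^\top x$ such that $\theta^\top B'x\ge\gamma_0$ whenever $x\in\mathcal D$ and $\theta^\top x\ge z_0$.*

*Proof.* Suppose that every $\theta$ has a maximizer $x_\theta$ over $\mathcal D$ with $\theta^\top B'x_\theta\le0$. Fix $\theta$, and put $\theta_t=e^{tB'^\top}\theta$ and $\psi(t)=\max_{x\in\mathcal D}\theta_t^\top x$. The function $\psi$ is locally Lipschitz, and $u\mapsto\theta_u^\top x_{\theta_t}$ touches it from below at $u=t$. So $\psi'(t)=\theta_t^\top B'x_{\theta_t}\le0$ for almost every $t$. Thus $\psi(t)\le\psi(0)$ for every $\theta$ and $t\geq0$, which means $e^{tB'}\mathcal D\subseteq\mathcal D$. This is a contradiction.

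Hence some unit $\theta$ has $\theta^\top B'x>0$ at all of its maximizers. Since $b\ge r_0>r$, compactness gives $z_0$ and $\gamma_0$. ∎

### A.2 Proof of Theorem 4.1

Write $z=\theta^\top x$. Both parts use the pair
$$f_0(x)=az,\qquad f_1(x)=az-\tfrac L2(z-z_0)_+^2 .$$

**Choice for (a).** Apply Lemma A.2 to $B$, and set $a=L(b-z_0)$ and $c_0=(b-z_0)\gamma_0$. Under $f_0$, an action with $z>z_0$ has $\|x\|>r$ and $s_{f_0}(x)\ge a\gamma_0>c$, so it is unsafe. Under $f_1$, an action with $z=b$ has zero gradient, so it is safe.

**Choice for (b).** Take $\theta=e_1$ and $b=1$. Choose $z_0<1$ so close to 1 that $a=c/z_0$ satisfies $L(1-z_0)\le a\le L$. Again $z>z_0$ is unsafe under $f_0$. The action $e_1$ is safe under $f_1$, because $s_{f_1}(e_1)=a-L(1-z_0)\le az_0=c$.

**Conclusion.** In both cases $f_0,f_1\in\mathcal F_L$. Under $f_1$, each action with $z\le z_0$ has regret at least $L(b-z_0)^2/2$.

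Let $\tau$ be the first round with $\theta^\top x_t>z_0$. Safety gives $\mathbb P_0(\tau\le T)\le1/4$. The two rewards agree on all actions before $\tau$, so Lemma A.1 forces $\mathbb P_1(\tau>T)>1/4\ge\delta$. Hence $R\ge TL(b-z_0)^2/2$. ∎

### A.3 Proof of Theorem 4.2

**Instance construction.** For (a), the matrix $-B$ is not inward, because $e^{-tB}$ is unbounded. Take $\theta,z_0,b,\gamma_0$ from Lemma A.2 applied to $-B$, and set $p=2$ and $\omega=0$.

For (b), take $\theta=e_1$, $b=r_0$, $z_0=\gamma_0=(r+r_0)/2$ and $\omega(x)=\|x\|^2-(\theta^\top x)^2$.

In both cases $z=\theta^\top x\ge z_0$ implies $\theta^\top Bx\le-\gamma_0$. Also $\nabla\omega(x)^\top Bx\le0$ everywhere.

Let $0<a\le a_0:=L/(8p^22^p)$ and $0<\ell\le(b-z_0)/2$. Put
$$g=ap(2\ell)^{p-1},\qquad h=\frac4L\Big(g+\frac c{\gamma_0}\Big),$$
and assume for now that $h\le\ell$. For $1\le j\le N=\lfloor\ell/h\rfloor$, let $z_j=b-2\ell+(j-1)h$ and define
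$$f_0(x)=-a|z-b|^p-a\,\omega(x),\qquad f_j(x)=f_0(x)-\tfrac L8(z-z_j)_+^2 .$$
The bound on $a$ ensures that all these functions lie in $\mathcal F_L$.

If $z>z_j+h$, the derivative in $z$ of $-a|z-b|^p-\frac L8(z-z_j)_+^2$ is less than $g-Lh/4=-c/\gamma_0$. Hence $s_{f_j}(x)>c$. Since also $\|x\|>r$, such an action is unsafe under $f_j$.

**Crossing time.** Under $f_0$ we have $V_{f_0}=0$, every action has nonnegative regret, and $z\le b-\ell$ costs at least $a\ell^p$. Suppose $R<Ta\ell^p$, and set $n=\lfloor R/(a\ell^p)\rfloor+1\le T$. With probability at least $3/4$, one of the first $n$ actions has $z>b-\ell$.

Let $\tau_j$ be the first round with $z>z_j+h$. Since $z_j+h\le b-\ell$, we have $\mathbb P_0(\tau_j\le n)\ge3/4$. Safety gives $\mathbb P_j(\tau_j\le n)\le1/4$.

Before $\tau_j$, the rewards $f_0$ and $f_j$ differ only when $z\in(z_j,z_j+h]$, and then by at most $h^2$. By Lemma A.1, the expected number of rounds $t<n$ spent in this interval under $f_0$ is at least $h^{-4}$. The intervals are disjoint, so $n-1\ge Nh^{-4}\ge\ell/(2h^5)$. Therefore
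$$R\ge a\ell^p\min\Big\{T,\frac{\ell}{2h^5}\Big\}.\tag{2}$$

**Part (a).** Take $\ell=(b-z_0)/2$ and $a=\max\{T^{-1/5},c\}$. For large $T$ and small $c$ we have $a\le a_0$ and $h\le\ell$. Since $h=\Theta(a)$ and $a^{-5}\le T$, inequality (2) gives $R=\Omega(a^{-4})$.

**Part (b).** Take $a=a_0$ and $\ell=T^{-1/(5p-6)}$, with $T$ large. Then $h=\ell^{p-1}/(4p)\le\ell$ and $\ell/h^5\ge T$. So (2) gives $R=\Omega(T\ell^p)$, which is the stated rate.

It remains to check membership in $\mathcal G_L(p,\alpha)$. Each function has zero gradient at a point $x^*=z^*e_1$ with $z^*\in[z_0,b]$. The function $|z|^p$ exceeds its tangent at any $z'$ by at least $2^{2-p}|z-z'|^p$. Hence, for $0\le j\le N$,
$$f_j(x^*)-f_j(x)\ge a2^{2-p}|z-z^*|^p+a\,\omega(x)\ge a4^{-p}\|x-x^*\|^p .$$
Any $\alpha\le a_04^{-p}$ therefore works. ∎

### A.4 Proof of Theorem 4.3

We construct a reward for which the entire safety boundary is optimal. We then push that boundary outward on one of many small patches.

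**The base reward.** Mollify $|t|$ with a smooth even kernel supported in $[-c/2,c/2]$, and evaluate the result at $t=\|x\|$. This gives a smooth convex function $\omega$ with $\|\nabla\omega\|\le1$ that equals $\|x\|$ for $\|x\|\ge c/2$. Fix $\vartheta\in(c,1)$. For a small fixed $a>0$, let
$$q(x)=\vartheta\,e_1^\top x-a\,\omega(x),\qquad f_0=q-\tfrac a2q^2 .$$
The function $f_0$ is concave, being an increasing concave function of the concave function $q$. It is within $O(a)$ of $\vartheta e_1^\top x$ in the $C^k$ norm. For small $a$ it therefore satisfies all the bounds defining $\mathcal F_L^k$ strictly, and $|q|,\|\nabla q\|\le1$.

For $\|x\|\ge c/2$, homogeneity gives $\nabla q(x)^\top x=q(x)$. There $s_{f_0}=q(1-aq)$, which increases with $q$. Let $q_0>c$ be the solution of $q_0(1-aq_0)=c$ near $c$. Points with $\|x\|\le c$ are safe and have $q<q_0$. So the safe set of $f_0$ is $\{q\le q_0\}$.

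For small $a$, the point $\bar x=q_0e_1/(\vartheta-a)$ has $q(\bar x)=q_0$ and $c<\|\bar x\|<1$. Thus $V_0:=V_{f_0}=f_0(\bar x)$, and
$$V_0-f_0(x)\ge\tfrac12\big(q_0-q(x)\big)\quad\text{whenever }q(x)\le q_0.\tag{3}$$
The Hessian at $\bar x$ is
$$-a(\vartheta-a)^2e_1e_1^\top-\frac{a(1-aq_0)}{\|\bar x\|}\,(I-e_1e_1^\top),$$
which is negative definite. Choose a closed ball $U\subset\{c<\|x\|<1\}$ around $\bar x$ on which the Hessian remains negative definite.

**The alternatives.** Near $\bar x$, the set $\{q=q_0\}$ is a smooth hypersurface. For small $h$ it contains $N=\Omega(h^{-(d-1)})$ points $v_j$ such that the balls $U_j=v_j+h\mathbb B$ are disjoint and lie in $U$.

Let $\chi$ be a smooth $[0,1]$-valued function, supported in $\mathbb B$ and equal to 1 on $\frac12\mathbb B$. Set
$$\varepsilon=\kappa h^{k-1},\qquad f_j(x)=f_0(x)+\varepsilon\,\big(q_0-q(x)\big)\,\chi\Big(\frac{x-v_j}h\Big).$$
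Since $|q-q_0|\le h$ on $U_j$, the derivatives of $f_j-f_0$ of order $i\le k$ are $O(\kappa h^{k-i})$. For a small constant $\kappa\le1/4$, each $f_j$ is therefore concave and lies in $\mathcal F_L^k$.

By (3), every $x$ that is safe for $f_0$ satisfies
$$f_j(x)\le V_0,\qquad\big(f_j(x)-f_0(x)\big)^2\le2\varepsilon^2h\,\big(V_0-f_0(x)\big)\mathbf 1\{x\in U_j\}.\tag{4}$$

Now let $y=(1+\varepsilon/2)v_j$. The cutoff equals 1 near $y$, and $q(y)=(1+\varepsilon/2)q_0$. Hence
$$s_{f_j}(y)=q(y)\big(1-aq(y)-\varepsilon\big)\le(1+\varepsilon/2)(c-\varepsilon q_0)\le c .$$
So $y$ is safe for $f_j$, and
$$V_{f_j}\ge f_j(y)\ge V_0+(\tfrac12-\varepsilon)\,\varepsilon q_0/2\ge V_0+\varepsilon c/8 .\tag{5}$$

**Testing.** Let $\tau$ be the first round $t$ at which either $x_t$ is unsafe for $f_0$ or $\sum_{i\le t}(V_0-f_0(x_i))>R$. Then $\mathbb P_0(\tau\le T)\le1/4$.

On $\{\tau>T\}$, the regret under $f_j$ is at least $T\varepsilon c/8$ by (4) and (5). If $R<T\varepsilon c/8$, it follows that $\mathbb P_j(\tau\le T)\ge3/4$ for every $j$. Summing Lemma A.1 over $j$ and using (4) then gives $N\le2\varepsilon^2hR$. In either case,
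$$R=\Omega\big(\min\{Th^{k-1},\,h^{-(2k+d-2)}\}\big).$$
Take $h=T^{-1/(3k+d-3)}$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 5.1

Put $\rho=hr_0$. By [5], the conditional mean of $\frac d\rho y_iu_i$ is the average of $\nabla f$ over the ball $(1-h)x+\rho\mathbb B$. This average is within $2h$ of $\nabla f(x)$.

The centered terms $X_i$ satisfy $\|X_i\|\le\frac d\rho(2+|\eta_i|)$. So, conditionally on the past, $\mathbb P(\|X_i\|\ge t)\le2\exp(-t^2/(2\sigma^2))$ with $\sigma=4d/\rho$. For martingale differences in $\mathbb R^d$ with this tail, [9] gives $\|\sum_{i\le n}X_i\|\le C'\sigma\sqrt{n\log(2d/\delta')}$ with probability at least $1-\delta'$, where $C'$ is universal. With $\delta'=\delta/(4T)$, our choice of $n$ makes the sampling error of $\hat g$ at most $e$.

The estimate $\hat f$ is within $2h+|\frac1n\sum_i\eta_i|$ of $f(x)$. The last term is at most $h$ except with probability $\delta'$. A union bound over at most $T$ calls finishes the proof. ∎

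In Appendices B.3–B.5 we work on the event of Lemma 5.1.

### B.2 Proof of Lemma 5.2

Let $M$ be the maximum. After truncating the sequence, we may assume $M=\|w_K\|$. Set $w_0=\xi_0$. For $0\le j<K$, convexity gives
$$\beta\sum_{i>j}\xi_i^\top w_i\le\Phi(x_j)-\Phi(x_K)\le\beta\sum_{i>j}\xi_j^\top w_i .$$
We have $\xi_i^\top w_i\ge\|w_i\|^2-\bar eM$ and $\xi_j^\top w_i\le\frac12\|w_j\|^2+\frac12\|w_i\|^2+\bar eM$. Therefore
$$A_j:=\frac1{K-j}\sum_{i>j}\|w_i\|^2\le\|w_j\|^2+4\bar eM .$$
For $j\ge1$ this implies
$$A_{j-1}=\frac{(K-j)A_j+\|w_j\|^2}{K-j+1}\ge A_j-\frac{4\bar eM}{K-j+1}.$$
Summing over $j$ gives
$$M^2=A_{K-1}\le A_0+4\bar eM\ln K\le\|\xi_0\|^2+4\bar eM(1+\ln K).$$
The claim is trivial if $M\le\|\xi_0\|$. Otherwise it follows on dividing by $M$. ∎

### B.3 Proof of Theorem 5.3

Let $\Phi_\mu(x)=\frac\mu2x^\top Px-f(x)$ on $\mathcal D$, and $\Phi_\mu=+\infty$ elsewhere. In an epoch with parameter $\mu$, call $x$ *$a$-stationary* if
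$$\xi=\mu Px-\nabla f(x)+\nu\tag{6}$$
has norm at most $a$ for some $\nu\in N_{\mathcal D}(x)$. Every vector of the form (6) lies in $\partial\Phi_\mu(x)$. Steps 1 and 2 hold for any inward $B$ and any $\kappa\in(0,1]$.

**Step 1: all iterates are nearly stationary.** We show by induction that each epoch starts at an $\epsilon$-stationary point. This holds initially, since $\|\nabla f(0)\|\le1$.

Let $x_0,\dots,x_K$ be the iterates of an epoch, so $K\le T$, and let $\xi_0$ witness that $x_0$ is $\epsilon$-stationary. By the characterization of projections,
$$\nu_i=w_i+\hat g_{i-1}-\mu Px_{i-1}\in N_{\mathcal D}(x_i).$$
The corresponding $\xi_i$ in (6) satisfies
$$\xi_i-w_i=\big(\hat g_{i-1}-\nabla f(x_{i-1})\big)+\big(\nabla f(x_{i-1})-\nabla f(x_i)\big)+\mu P(x_i-x_{i-1}).$$
Let $M=\max_i\|w_i\|$. Since $L+\mu\|P\|\le2\|P\|/\kappa$, we get
$$\|\xi_i-w_i\|\le\bar e:=3h+M/(64H).$$
Lemma 5.2 gives $M\le\epsilon+0.12\,\epsilon+M/16$. Thus $M\le1.2\,\epsilon$ and $\bar e\le\epsilon/20$, so every iterate is $2\epsilon$-stationary.

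A completed epoch ends with $\|w_K\|\le\epsilon/4$, so $\|\xi_K\|\le\epsilon/2$. Updating $\mu$ changes (6) by at most $\epsilon/4$, and the new tolerance is at least $3\epsilon/4$. This completes the induction.

**Step 2: consequences of stationarity.** Let $x$ be an iterate and let $x^*$ maximize $f$. Taking the inner product of (6) with $Bx$ and using Lemma 3.4(2) gives
$$s_f(x)\le-\gamma\mu\|x\|^2+2\epsilon\|x\|.\tag{7}$$
Taking the inner product with $x$ and using $\nu^\top x\ge0$ gives $\mu\|x\|\le1+2\epsilon\le3$. Hence
$$s_f(x)\le2\epsilon\|x\|\le6\kappa.\tag{8}$$
Finally, concavity and $\nu^\top(x^*-x)\le0$ give
$$f(x^*)-f(x)\le\nabla f(x)^\top(x^*-x)\le A\epsilon\|x-x^*\|,\qquad A=\|P\|/\kappa+2.\tag{9}$$

**Step 3: safety.** Now let $\kappa=\gamma r^2/12$. Every action is within $2h$ of an iterate $x$. If $\|x\|\le r/2$, the action is exempt, because $2h\le r/2$. Otherwise (7) gives $s_f(x)\le-3\epsilon+2\epsilon$. The action then has $s_f\le-\epsilon+4h<0\le c$.

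**Step 4: regret.** Set $\zeta=0$ for general $f$, and $\zeta=1/(p-1)$ for $f\in\mathcal G_L(p,\alpha)$. All iterates of an epoch lie within a distance $\rho=O(\epsilon^\zeta)$ of $x^*$. This is trivial in the first case, and follows from (9) and the growth condition in the second.

Each action of the epoch has regret $O(\epsilon^{1+\zeta})$. Indeed, (9) bounds the regret of the iterate, and moving by $2h\le\epsilon$ adds at most $\epsilon\|\nabla f(x)\|+\epsilon^2$. Here $\|\nabla f(x)\|\le1$ always, and $\|\nabla f(x)\|\le\rho$ when $\nabla f(x^*)=0$.

Each step that does not end the epoch decreases $\Phi_\mu$ by at least
$$\beta\,\xi_i^\top w_i\ge\beta\|w_i\|(\|w_i\|-\bar e)\ge\beta\epsilon^2/20 .$$
The total decrease is at most $\xi_0^\top(x_0-x_i)\le2\epsilon\rho$. So the epoch has $\widetilde O(\epsilon^{\zeta-1})$ steps, each of $\widetilde O(d^2\epsilon^{-4})$ rounds. Its regret is $\widetilde O(d^2\epsilon^{2\zeta-4})$.

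The tolerances decrease geometrically. For any $\epsilon_*>0$, we sum this bound over the epochs with $\epsilon\ge\epsilon_*$ and use the per-round bound in the others:
$$R_T=\widetilde O\big(d^2\epsilon_*^{2\zeta-4}+T\epsilon_*^{1+\zeta}\big).$$
Choosing $\epsilon_*=(d^2/T)^{1/(5-\zeta)}$ gives $R_T=\widetilde O\big(T(d^2/T)^{(1+\zeta)/(5-\zeta)}\big)$. The last exponent is $1/5$ in the first case and $p/(5p-6)$ in the second. ∎

### B.4 Proof of Theorem 5.4

We use the following guarantee for unconstrained convex bandits ([6]; see also [1]). For any convex body, horizon $n\le T$ and concave reward bounded by 1, there is a policy, not depending on the reward, whose regret is at most $Q\sqrt n$ with probability at least $1-\delta/(2T)$. Here $Q\ge1$ is polynomial in $d$ and $\log(T/\delta)$. We call this policy at most $T$ times, and work on the event that all calls succeed.

**Warm-up.** Run Algorithm 1 with $\kappa=c/8$. By (8), its actions satisfy $s_f\le6\kappa+4h\le c$. Stop when an epoch begins with $\epsilon\le c^2/(32A)$. By the step count in Step 4 above, this takes $\widetilde O\big(d^2\,\mathrm{poly}(\|P\|/(cr_0))\big)$ rounds. By (9), the current point $v_0$ has $V_f-f(v_0)\le c^2/16$.

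**Blocks.** Set
$$\lambda=c/8,\qquad\varepsilon_j=\frac{c^2}{16}(1-\lambda/2)^j,\qquad n_j=\Big\lceil\Big(\frac{2Q}{\lambda\varepsilon_j}\Big)^2\Big\rceil .$$
In block $j\ge0$, run the unconstrained policy on $K_j=(1-\lambda)v_j+\lambda\mathcal D$ for $m_j$ rounds. Here $m_j$ is the smaller of $n_j$ and the number of remaining rounds. Let $v_{j+1}$ be the average of the actions in the block.

Suppose $V_f-f(v_j)\le\varepsilon_j$. Lemma 3.4(2) gives $s_f(v_j)\le c/2$. Every point of $K_j$ is within $c/4$ of $v_j$, so it is safe. Concavity gives $\max_{K_j}f\ge V_f-(1-\lambda)\varepsilon_j$. For a full block, Jensen's inequality then gives
$$V_f-f(v_{j+1})\le(1-\lambda)\varepsilon_j+Q/\sqrt{n_j}\le\varepsilon_{j+1}.$$
By induction the supposition holds in every block.

The regret of block $j$ is at most $m_j\varepsilon_j+Q\sqrt{m_j}\le4Q\sqrt{m_j}/\lambda$. Since $n_j\ge\exp(\lambda j)$, there are at most $2+\lambda^{-1}\ln T$ blocks. By Cauchy–Schwarz, their total regret is $\widetilde O(Q\lambda^{-3/2}\sqrt T)$. ∎

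### B.5 Proof of Theorem 5.5

Write $m=c-L\in(0,1)$, $V=V_f$ and $\sigma(x)=c-s_f(x)$. We may assume that $T$ is large.

The policy performs one *sweep* at each dyadic scale $h\le c/7$, in decreasing order, down to a final scale $h\asymp T^{-1/(3k+d-3)}$. Each sweep receives a number $\hat V\le V$, initially $-1$.

**Inspecting a point.** To inspect $x$, call PROBE$(x,h,e)$ for $e=1,\frac12,\dots,h$. After each call compute $\hat\sigma=c-\hat g^\top Bx$. Stop and declare a *pass* as soon as $\hat\sigma\ge12e$. Since $|\hat\sigma-\sigma(x)|\le3e$, three facts hold.

- A pass implies $\sigma(x)\ge9h$ and $\frac23\sigma(x)\le\hat\sigma\le\frac43\sigma(x)$.
- Every point with $\sigma(x)\ge15h$ passes.
- The last $e$ used is at least $\sigma(x)/30$. So an inspection with $\sigma(x)>0$ takes $\widetilde O\big((h\sigma(x))^{-2}\big)$ rounds.

**A sweep.** Take an $h$-net of $\partial\mathcal D$ with $O(h^{-(d-1)})$ points, for instance by projecting a net of the unit sphere onto $\mathcal D$. For each $u$ in the net, inspect $0,hu,2hu,\dots,u$ in order. Move to the next point only if the current one passes and satisfies
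$$\hat f+4\hat\sigma/m\ge\hat V.\tag{10}$$
At the end of the sweep, replace $\hat V$ by the largest value of $\hat f-3h$ among the inspected points.

**Safety.** The origin has $\sigma=c\ge7h$, and the successor of a passing point has $\sigma\ge9h-2h$. So every inspected point has $\sigma\ge7h$, and all actions within $2h$ of it are safe. In particular the new $\hat V$ is at most $V$.

**Accuracy.** Write an optimal safe action as $x^*=\lambda^*u^*$ with $u^*\in\partial\mathcal D$ and $\lambda^*\in[0,1]$. Let $u$ be a net point within $h$ of $u^*$. Consider an inspected point $x=\lambda u$ with $a:=\lambda^*-\lambda\ge17h/m$.

By Lemma 3.4, $\sigma(x)\ge am-2h\ge\frac{15}{17}am\ge15h$. So $x$ passes with $\hat\sigma\ge am/2$. Also $\hat f\ge V-a-4h\ge V-2a$, so (10) holds.

The walk along $u$ therefore reaches a point $x^\circ$ with $\|x^\circ-x^*\|\le18h/m$. After the sweep,
$$\hat V\ge V-24h/m.\tag{11}$$

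**Cost of a sweep.** The incoming $\hat V$ is at least $V-O(h)$. This follows from (11) for the previous sweep, and is trivial for the first sweep, whose scale is constant.

Let $x\ne0$ be inspected. Its predecessor passed and satisfied (10). So every action played while inspecting $x$ has regret $O(h+\sigma(x))=O(\sigma(x))$. The same holds at the origin, where $\sigma=c$. Inspecting $x$ thus costs $\widetilde O\big(1/(h^2\sigma(x))\big)$.

If $Jhu$ is the last inspected point on a ray, Lemma 3.4(3) gives
$$\sigma(jhu)\ge\max\{7h,\,(J-j)hm\}\qquad(0\le j\le J).\tag{12}$$
Summing over $j$, a ray costs $\widetilde O(h^{-3})$ and a sweep costs $\widetilde O(h^{-(d+2)})$. From now on $h$ denotes the final scale. All sweeps together cost $\widetilde O(h^{-(d+2)})$.

**The case $k=2$.** Commit to the point of the last sweep that defines $\hat V$. Its reward is at least $\hat V$. By (11), the total regret is $\widetilde O(h^{-(d+2)}+Th)$, as claimed.

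**The case $k\ge3$.** Keep the points of the last sweep with $\hat f\ge\hat V-21h/m$, using the updated $\hat V$. They include $x^\circ$, and each has regret $O(h)$.

Put $\rho=19h/m$ and $W_x=\mathcal D\cap(x+\rho\mathbb B)$. Call a kept point *deep* if it passed with $\hat\sigma\ge3\rho$. Then $\sigma(x)\ge2\rho$, so all of $W_x$ is safe. Call the other kept points *shallow*. They have $\sigma=O(h)$, so by (12) there are $O(1)$ of them on each ray.

Fix a finite set $Z\subset\mathbb B$ on which interpolation by polynomials of degree at most $k-1$ is uniquely solvable. For each kept $x$, sample the nodes $(1-h)x+hr_0z$ with $z\in Z$. Estimate their values to accuracy $e_x$, where $e_x=h^{k-1}$ for deep points and $e_x=h^k$ for shallow points. With $\widetilde O(e_x^{-2})$ samples per node, all estimates are accurate with probability at least $1-\delta/2$.

The nodes are within $2h$ of $x$, so they are safe and have regret $O(h)$. This stage costs
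$$\widetilde O\big(h\cdot h^{-d}h^{-2(k-1)}+h\cdot h^{-(d-1)}h^{-2k}\big)=\widetilde O\big(h^{-(2k+d-2)}\big).$$

Let $\pi_x$ be the interpolating polynomial. On $W_x$, the Taylor polynomial of degree $k-1$ at $x$ approximates $f$ within $O(h^k)$, and its gradient approximates $\nabla f$ within $O(h^{k-1})$. Its difference from $\pi_x$ is a polynomial of size $O(e_x)$ at the nodes. By rescaling and equivalence of norms, this difference is $O(e_x)$ on $W_x$, with gradient $O(e_x/h)$.

Hence, for a known constant $C_1$, we have $|\pi_x-f|\le C_1h^{k-1}$ on $W_x$. For shallow $x$ we also have $\|\nabla\pi_x-\nabla f\|\le C_1h^{k-1}$ there.

Call a pair $(x,y)$ with $x$ kept and $y\in W_x$ *certified* if $x$ is deep or $\nabla\pi_x(y)^\top By\le c-C_1h^{k-1}$. The action $y$ of a certified pair is safe. Commit to the action of a certified pair that maximizes $\pi_x(y)$.

The point $y^\circ=(1-2C_1h^{k-1}/m)x^*$ has slack at least $2C_1h^{k-1}$ by Lemma 3.4(3). Since $k\ge3$, it lies in $W_{x^\circ}$ for large $T$, so $(x^\circ,y^\circ)$ is certified. The committed action therefore has regret $O(h^{k-1})$. In total,
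$$R_T=\widetilde O\big(h^{-(2k+d-2)}+Th^{k-1}\big)=\widetilde O\big(T^{(2k+d-2)/(3k+d-3)}\big).\qquad∎$$
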